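\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage{booktabs}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumerate}

\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\viol}{\mathrm{viol}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
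\newtheorem{fact}[theorem]{Fact}

\title{Learning Acceptable Lotteries with $m^{1/3}$\\ Membership Queries per Stakeholder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A developer who deploys a mixture of $m$ versions of an AI system may need the approval of $n$ stakeholders, each of whom accepts the mixtures in a hidden halfspace and will only answer yes or no about a concrete proposal. Learning one halfspace takes about $m$ such membership queries. The best known algorithm for finding a mixture that everyone accepts, due to Choo et al.\ (ICML 2026), also asks about $m$ queries per stakeholder, while the known lower bound for large populations is a constant per stakeholder. We show that the right number is $m^{1/3}$, up to logarithmic factors, whenever the population is large and some mixture is acceptable to all with an inverse-polynomial margin. Our algorithm makes $\tO(nm^{1/3}+m^3)$ queries in expectation, with only polylogarithmic dependence on the margin, and we prove that every randomized algorithm needs $\Omega(nm^{1/3})$. Thus a tall system of hidden linear inequalities can be solved to high accuracy with fewer looks at each inequality than the $\sqrt m$ iterations of an interior point method. Both the margin and unanimity are needed. Without a margin, $\Omega(n\sqrt m)$ queries are necessary. When requirements conflict, any algorithm with $Q\le cnm$ queries leaves $\Omega(n\min\{1,m/\sqrt Q\})$ more stakeholders unsatisfied than the optimum in expectation, so the sampling algorithm of Teh and Goldberg (NeurIPS 2026) is optimal up to logarithmic factors.
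\end{abstract}

\section{Introduction}

Changing a proposal to satisfy one stakeholder can lose the approval of another. Suppose that a coding assistant has a \emph{fast} version, which costs $1$ cent per request and fails on $8\%$ of tasks, and a \emph{careful} version, which costs $5$ cents and fails on $2\%$. The developer proposes to split the traffic evenly. A start-up that can pay $4.4$ cents per request agrees, but a bank that tolerates at most $3.5\%$ failures does not. The developer then offers to send $90\%$ of the traffic to the careful version. Now the bank agrees and the start-up does not. A share of $80\%$ would satisfy both, but the developer sees neither requirement and has to find this out by asking again. With many versions and many stakeholders, a proposal may go through a long series of revisions, and each revision puts all earlier approvals in doubt.

\citet{choo2026} formalized this situation. There are $m$ alternatives and $n$ agents. Each agent accepts the \emph{lotteries} over the alternatives whose expected utility reaches its threshold, and a \emph{membership query} asks one agent about one lottery. About $m$ queries reveal an agent's entire acceptable set, so about $nm$ queries solve any problem in the model. Choo et al.\ showed how to find a unanimously acceptable lottery while learning only a few acceptable sets. However, their algorithm consults everyone about each of roughly $m$ successive proposals, so it still makes about $nm$ queries. For large $n$ their lower bound is $\Omega(n)$, and they identified the repeated questioning of agents as the remaining gap. \citet{teh2026minviol} turned to conflicting requirements and minimized the number of rejecting agents. Their sampling method asks fewer agents, but it too spends about $m$ queries on each agent that it asks.

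This leaves open the question that motivates the model: \emph{is reaching a decision cheaper than learning what the agents want, and if so, by how much?} We show that it is polynomially cheaper when the requirements can be met with a little room to spare, and we determine the exponent. When the requirements conflict, it is essentially no cheaper.

\subsection{Our Results}

Table~\ref{tab:results} summarizes the bounds. Utilities lie on a grid of width $\eps$, and $\tO$ hides factors polynomial in $\log(nm/(\eps\eta))$, where $\eta$ is a margin parameter.

\textbf{About $m^{1/3}$ queries per agent suffice.}
We give a randomized algorithm that either returns a lottery accepted by every agent or reports that no lottery is accepted by every agent with margin $\eta$. It is always correct and makes $\tO(nm^{1/3}+m^3)$ queries in expectation (Theorem~\ref{thm:upper}). The margin enters only through its logarithm, so it may be any inverse polynomial. In a large population, a typical agent therefore reveals about $m^{1/3}$ bits about its $m$ utilities, and yet the decision meets its requirement exactly.

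\textbf{The exponent $1/3$ is optimal.}
For $n\ge 100m^2$, every randomized algorithm needs $\Omega(nm^{1/3})$ queries, even if it may err with probability $1/3$ and the margin is of order $m^{-2/3}$ (Theorem~\ref{thm:lower}). The two bounds match up to logarithmic factors once $n\ge m^{8/3}$.

\textbf{Without a margin, more queries are needed.}
If the only promise is that some lottery is accepted by everyone, then finding one takes $\Omega(n\sqrt m)$ queries (Theorem~\ref{thm:exact}). This improves the lower bound of \citet{choo2026} by a factor of $\sqrt m$ and shows that the margin cannot be removed from Theorem~\ref{thm:upper}.

\textbf{When requirements conflict, sampling and full elicitation are optimal.}
With a budget of $Q\le cnm$ queries, every algorithm leaves $\Omega(n\min\{1,m/\sqrt Q\})$ more agents unsatisfied than the optimum in expectation (Theorem~\ref{thm:minviol}). This matches the guarantee of \citet{teh2026minviol} up to logarithmic factors.

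\begin{table}[t]
\caption{Number of membership queries for a large population, omitting logarithmic factors and, in the first two rows, additive terms that do not depend on $n$.}
\label{tab:results}
\centering
\begin{tabular}{lccc}
\toprule
Goal & Earlier lower bound & Earlier upper bound & This paper\\
\midrule
Unanimity, margin $1/\mathrm{poly}(m)$ & $n$ & $nm$ & $nm^{1/3}$ (tight)\\
Unanimity, no margin & $n$ & $nm$ & at least $n\sqrt m$\\
At most $\OPT+\beta n$ rejections & -- & $m^2/\beta^2$ & $m^2/\beta^2$ (tight)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\textbf{Learning lotteries from membership queries.}
The randomized algorithm of \citet{choo2026} adapts the method of \citet{clarkson1995} and makes $\cO(nm\log n+\min\{n,m^3\log n\}\,m\log(1/\eps))$ queries in expectation. It needs no margin. We use their routine for learning a single agent. \citet{teh2026minviol} and \citet{teh2026distances} minimize the number and the severity of violations, respectively. Their lower bounds for limited budgets concern deterministic algorithms that leave some agents unasked. Ours count all queries and hold for randomized algorithms.

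\textbf{Optimization with many constraints.}
When the constraints are given explicitly, the interior point method of \citet{lee2014} solves a linear program in $m$ variables in $\tO(\sqrt m)$ iterations, and \citet{brand2020} use sketches to track the slacks during such a method. Neither is a membership query algorithm. \citet{carmon2021} minimize the maximum of $n$ convex Lipschitz functions on a Euclidean ball to accuracy $\eta$ with $\tO(n\eta^{-2/3}+\eta^{-8/3})$ value and gradient queries. From that line of work we take the idea of averaging a slowly moving sequence of points and paying for a pass over the constraints only when the sequence leaves a small region. Their bound is polynomial in $1/\eta$, whereas ours is polylogarithmic.

\textbf{Other techniques that we use.}
Our proposals are centers of gravity, as in the cutting-plane method of \citet{levin1965}. We control their movement with the Pr\'ekopa--Leindler inequality, following \citet{maurey1991} and \citet{bobkov2000}. To avoid asking everyone about every proposal, we combine the determinant argument behind barycentric and volumetric spanners \citep{awerbuch2008,hazan2016}, random sign sketches \citep{alon1999,charikar2004}, and the random rescaling used in precision sampling \citep{andoni2011}. Hidden chains are a standard source of lower bounds in optimization \citep{nemirovski1994,carmon2021}. Theorem~\ref{thm:minviol} connects the lottery problem to mean estimation with limited communication \citep{braverman2016}. Its proof uses the Fisher information method of \citet{barnes2020} and an integration by parts familiar from fingerprinting arguments \citep{dwork2015}.

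\section{Preliminaries}\label{sec:prelims}

There are $n$ agents and $m\ge2$ alternatives. We write $[k]:=\{1,\dots,k\}$, $\Delta:=\{\bx\in\R^m_{\ge0}:\sum_jx_j=1\}$ for the set of lotteries, $\be_j$ for the pure lottery on alternative $j$, and $\mathbf 1$ for the all-ones vector. Logarithms are natural unless a base is shown. Volumes and integrals are taken in the $(m-1)$-dimensional affine hull of $\Delta$.

\textbf{Agents.}
Agent $i$ has utilities $u_i\in[0,1]^m$ and a threshold $\tau_i\in(0,1]$. We use the normalization of \citet{teh2026minviol}: the smallest utility is $0$, the largest is $1$, and the utilities are binary if $\tau_i=1$. Put $a_i:=u_i-\tau_i\mathbf 1$, so that $1/2\le\|a_i\|_\infty\le1$. The \emph{margin} of agent $i$ at a lottery $\bx$ is $\ip{a_i}{\bx}$, and the agent \emph{accepts} $\bx$ if its margin is nonnegative. A \emph{profile} is a list of $n$ agents.

\textbf{Membership queries.}
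A query names an agent and a lottery and reveals whether the agent accepts it. Acceptance is invariant under scaling, so we also speak of accepting, or being asked about, any nonzero vector in $\R^m_{\ge0}$. Only queries are counted, and computation is unrestricted.

\textbf{Finite-grid convention.}
As in the earlier work, utilities and thresholds are multiples of a known $\eps\le1/2$, where $1/\eps$ is an integer. Then $\cO(m\log(1/\eps))$ queries determine $a_i$ \citep{choo2026,teh2026minviol}. We call this \emph{recovering} agent $i$.

\textbf{Objectives.}
For $\eta\in(0,1]$, the problem $\eta$-\textsc{Unanimity} is to return a lottery that every agent accepts, or to report correctly that no lottery gives every agent margin at least $\eta$. We put $L:=\log(nm/(\eps\eta))$, and $\tO$ hides a fixed power of $L$. The problem \textsc{Min-Viol} is to minimize the number $\viol(\bx)$ of agents who reject $\bx$. Its optimal value is $\OPT$, and the \emph{additive gap} of $\bx$ is $\viol(\bx)-\OPT$.

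\section{Reaching Unanimity with Few Queries}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is a randomized algorithm for $\eta$-\textsc{Unanimity} that is always correct and makes $\tO(nm^{1/3}+m^3)$ queries in expectation on every profile.
\end{theorem}

\begin{proof}[Proof idea]
The algorithm builds its answer gradually, by adding small multiples of a center of the region that the recovered agents accept. An agent who would object to the next addition is recovered, which moves the center. This happens $\tO(m)$ times, so we cannot ask everyone each time.

Fix a parameter $T$. We choose the center so that its moves fall into $\tO(T)$ rounds, within each of which it travels a squared distance of at most $1/T$ in a suitable sense. We also add it with weight at most $1/T$. These two factors multiply: a revision within a round noticeably affects only an $\cO(1/T^2)$ fraction of the agents. We do not know which agents these are. However, all revisions are combinations, with small coefficients, of just $\tO(m)$ test directions, and an agent's response to a batch of directions can be summarized at a cost roughly proportional to how much they affect it. The average cost per agent is therefore $\tO(T+m/T^2)$, which is smallest for $T\approx m^{1/3}$.
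\end{proof}

\subsection{The Algorithm}\label{sec:algorithm}

We use the parameters
\[
T:=\lceil m^{1/3}\rceil,\qquad \gamma:=\frac{\eta}{8m},\qquad \Lambda:=\log\frac1\gamma,\qquad R:=\Big\lceil\log_2\frac2\gamma\Big\rceil,\qquad \sigma:=\frac{\gamma}{2m\,3^{R}}.
\]
Note that $\Lambda>2$, and that $\Lambda$, $R$, and $\log(1/\sigma)$ are all $\cO(L)$. At every moment,
\[
P:=\{\bx\in\Delta:\ x_j\ge\gamma\text{ for all }j,\ \ \ip{a_i}{\bx}\ge\gamma\text{ for every recovered agent }i\}.
\]
If at any point no lottery gives all recovered agents margin $\eta$, the algorithm \emph{stops} and reports this. Until then, $P$ has positive volume (Lemma~\ref{lem:volume}).

\textbf{Initialization.}
Draw $\lceil Cm^2L\rceil$ agents independently and uniformly, where $C$ is a large constant, and recover them. Let $P_0$ be the polytope $P$ at this moment. Let $b$ be a random vector that with probability $1/2$ is the vector $a_i$ of a uniformly random member of the sample, and otherwise is a uniformly random $\be_j$. Expectation over $b$ is written $\E_b$. Let $\bz$ maximize $\E_b\log\ip{b}{\bx}$ over $\bx\in P_0$. Finally, ask every unrecovered agent about the two vectors $\bz\pm(\gamma/m)\omega$ for each of $\lceil CL\rceil$ independent uniform $\omega\in\{-1,1\}^m$, and recover every agent who rejects one of them.

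We call the initialization \emph{good} if the following hold, the second being required only if the algorithm has not stopped.
\begin{enumerate}[(G1)]
\item For every open halfspace of $\R^m$, the fraction of all agents whose vector $a_i$ lies in it is at most $1/m$ plus twice the corresponding fraction of the sample.
\item Every unrecovered agent has $\ip{a_i}{\bz}\ge\gamma/(2m)$.
\end{enumerate}

\begin{lemma}\label{lem:init}
The initialization is good with probability at least $1-1/(2m)$. A good initialization makes $\tO(n+m^3)$ queries.
\end{lemma}

\textbf{Centers.}
The algorithm runs in phases, each with a reference lottery $\bz\in P_0$. For $\bx,\bx'\in P_0$, define
\[
r_b(\bx):=\frac{\ip{b}{\bx}}{\ip{b}{\bz}}\in[\gamma,1/\gamma],\qquad
D(\bx,\bx'):=\E_b\frac{(r_b(\bx)-r_b(\bx'))^2}{r_b(\bx)+r_b(\bx')},
\]
and
\[
\Phi(\bx):=\E_b f(r_b(\bx)),\qquad\text{where}\qquad f(r):=\frac{r\log r-r}{4\Lambda}-\log r.
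\]
The \emph{center} $\bc(P)$ is the mean of the distribution on $P$ with density proportional to $e^{-m\Phi}$. The first term of $f$ makes the center move slowly, as measured by $D$. The second term ensures that each phase produces a good reference lottery for the next one.

\begin{algorithm}[t]
\caption{The phases that follow the initialization. Each recovery updates $P$.}
\label{alg:main}
\begin{algorithmic}[1]
\For{phase $1,\dots,R$}
  \State $\by\gets\bz$
  \While{$\|\by\|_1<2$} \Comment{each iteration is a \emph{round}}
    \State $\bv\gets\bc(P)$
    \State Ask every unrecovered agent about $\bv$, and recover the set $F$ of those who reject it \label{line:ask}
    \State $\alpha\gets$ the largest number in $[0,1/T]$ such that every agent in $F$ accepts $\by+\alpha\bv$
    \State $\by\gets\by+\alpha\bv$ \label{line:step}
    \While{$D(\bc(P),\bv)\le1/T$ and some unrecovered agent rejects $\by+2\alpha\,\bc(P)$} \label{line:check}
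      \State Recover the first such agent \label{line:cut}
    \EndWhile
  \EndWhile
  \State $\bz\gets\by/\|\by\|_1$
\EndFor
\State \Return $\bz$
\end{algorithmic}
\end{algorithm}

\subsection{Few Rounds Suffice}

Algorithm~\ref{alg:main} describes the phases. Whenever the first condition in Line~\ref{line:check} holds, the algorithm must find the first unrecovered agent who rejects $\by+2\alpha\,\bc(P)$, or establish that there is none. We call this task a \emph{check}. The \emph{exact run} is the run in which all checks are answered correctly. It is determined by the profile and the initialization.

The \emph{revisions} of a round are the vectors in
\[
H:=\{2\alpha(\bx-\bv):\ \bx\in P_0,\ D(\bx,\bv)\le1/T\}.
\]
The \emph{load} of a revision $\bh$ on an unrecovered agent $i$ is $\min\{1,\ip{a_i}{\bh}^2/\ip{a_i}{\by}^2\}$, where $\by$ has its value after Line~\ref{line:step} of that round.

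\begin{proposition}\label{prop:rounds}
After a good initialization, the exact run either stops or returns a lottery that every agent accepts. In each of its phases, the following hold.
\begin{enumerate}[(i)]
\item Every unrecovered agent has $\ip{a_i}{\bz}\ge\sigma$ and accepts every lottery that has been added to $\by$.
\item There are $\tO(T)$ rounds and $\tO(m)$ checks.
\item Only $\tO(T)$ alternatives $j$ have $\bc(P)_j>T^2z_j$ in some check.
\item Every revision has total load $\cO(n/T^2)$ on the unrecovered agents.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof idea]
The logarithm of $\int_Pe^{-m\Phi}$ falls by $\tO(m)$ during a phase. Each execution of Line~\ref{line:cut} lowers it by a constant, and a round in which the center moves by more than $1/T$ lowers it by $\Omega(m/(T\Lambda))$. After any other round, the step size doubles or reaches $1/T$. This gives (ii). Part (iii) follows from a maximal inequality for the sequence of centers. Part (iv) holds on the sample by the definition of $D$, and (G1) transfers it to the population. The full proof is in Appendix~\ref{app:rounds}.
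\end{proof}

\subsection{Checking a Proposal Without Asking Everyone}

\begin{proposition}\label{prop:checks}
There is a randomized procedure that, after a good initialization, with probability at least $1-1/(2m)$ answers all checks correctly and makes $\tO(nT)$ queries in total.
\end{proposition}

\begin{proof}[Proof idea]
Call an unrecovered agent \emph{vocal} if it has rejected some query, and \emph{silent} otherwise. For a vocal agent, we locate a point of its boundary inside the simplex. Queries near this point measure $\ip{a_i}{\bg}$, up to a common scale, in any direction $\bg$. From such measurements we build a sketch whose size is governed by the agent's load, and the sketch tells us when the agent has to be asked.

A silent agent gives us no such access, but its silence is informative. If it accepts $\tO(T)$ heavy-tailed perturbations of $\bz$, then the alternatives that it dislikes have little weight in its margin at $\bz$. It can then object only to a center that multiplies the probability of some alternative by more than $T^2$. By Proposition~\ref{prop:rounds}(iii), we can afford to ask it about each such alternative. The full proof is in Appendix~\ref{app:checks}.
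\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With probability at least $1-1/m$, the initialization is good and the procedure of Proposition~\ref{prop:checks} succeeds. In that case the result is correct by Proposition~\ref{prop:rounds}, and it remains to count the queries in Lines~\ref{line:ask} and~\ref{line:cut}. No sampled agent rejects $\bv\in P_0$, so $|F|\le n/m$ by (G1). Hence Line~\ref{line:ask} costs $\tO(n)$ per round and $\tO(nT)$ in total. Line~\ref{line:cut} recovers $\tO(m)$ agents, at a cost of $\tO(m^2)$. The total is $\tO(nT+m^3)$.

To make the algorithm always correct, ask every agent about the returned lottery. If someone rejects it, or if the run exceeds the above budget or cannot be continued, recover all agents and solve the resulting linear program. This happens with probability at most $1/m$ and adds $\cO(n\log(1/\eps))$ to the expected cost. A report made on stopping rests only on recovered agents, so it is always correct.
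\end{proof}

\section{Lower Bounds for Unanimity}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every sufficiently large $m$ and every $n\ge100m^2$, there are $\eta,\eps=\Theta(m^{-2/3})$ such that the following holds. Every randomized algorithm that solves $\eta$-\textsc{Unanimity} with probability at least $2/3$ on all profiles makes $\Omega(nm^{1/3})$ queries in expectation on some profile.
\end{theorem}

\begin{proof}[Proof idea]
Arrange the alternatives in a hidden random cycle $\pi$. For each $j$, one agent demands that $x_{\pi(j)}\ge x_j-1/B$, and these agents are hidden among decoys who accept almost everything. A known agent demands that $x_1\ge(K+1)/B$. This forces probability onto the next $K$ alternatives of the cycle, about $K^2/B$ in total, so we can take $B=\Theta(K^2)$.

The agent of $j$ can object only if $x_j>1/B$. A pass over the population therefore reveals $\pi(j)$ for at most $B$ chosen alternatives $j$. Following the cycle takes about $K$ passes, and learning a constant fraction of it takes about $m/B$ passes. These are equal for $K=\Theta(m^{1/3})$. Appendix~\ref{app:lower} shows that no adaptive strategy does better.
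\end{proof}

\begin{theorem}\label{thm:exact}
For every sufficiently large $m$ and every $n\ge100m^2$, there is an $\eps=\Theta(m^{-1/2})$ such that the following holds. Every randomized algorithm that finds a unanimously acceptable lottery with probability at least $2/3$ whenever one exists makes $\Omega(n\sqrt m)$ queries in expectation on some profile.
\end{theorem}

\begin{proof}[Proof idea]
Use the requirement $x_{\pi(j)}\ge2x_j-1/B$ instead. A probability very close to $1/B$ then persists along the cycle, so $K$ steps need total probability only about $K/B$, and we can take $B=\Theta(K)$. A few known agents force $x_1$ to be at least $1/B$ minus an exponentially small amount. The proof is in Appendix~\ref{app:lower}.
\end{proof}

\section{The Cost of Minimizing Violations}\label{sec:minviol}

With $Q$ queries, one can recover $\Theta(Q/(m\log(1/\eps)))$ random agents and optimize over them. By Theorem~5.1 of \citet{teh2026minviol}, the expected additive gap is then at most $nm/\sqrt Q$, up to factors logarithmic in $Q$ and $1/\eps$. In view of Theorem~\ref{thm:upper}, one might hope to do better by asking more agents fewer questions each. This is not possible.

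\begin{theorem}\label{thm:minviol}
There are absolute constants $c,C>0$ such that the following holds for all $m\ge2$, $n\ge Cm$, and $1\le Q\le cnm$. For every randomized algorithm that makes at most $Q$ queries, there is a profile with $\eps=\Theta(1/m)$ on which its output $\widehat\bx$ satisfies
\[
\E[\viol(\widehat\bx)]-\OPT\ \ge\ c\,n\min\{1,m/\sqrt Q\}.
\]
\end{theorem}

\begin{proof}[Proof idea]
Pair up the alternatives, and let each agent prefer a random member of each pair, with a hidden bias of order $\beta/\sqrt m$. A lottery that follows the biases is accepted by a $1/2+\Omega(\beta)$ fraction of the agents. Any lottery that does nearly as well yields a vector correlated with the biases. Finding such a vector takes $\Omega(m^2/\beta^2)$ bits from the agents, whatever the questions are. The proof is in Appendix~\ref{app:minviol}.
\end{proof}

In particular, even $cnm$ queries leave an expected gap of $\Omega(\sqrt{nm})$. A margin does not help here: the lottery used for comparison in the proof gives margin $\Omega(1/m)$ to every agent who accepts it.

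\section{Conclusion}

In a large population, finding a lottery that everyone accepts takes $m^{1/3}$ queries per agent, up to logarithmic factors, when the requirements can be met with an inverse-polynomial margin. Without a margin it takes at least $\sqrt m$ per agent. When the requirements conflict, nothing substantially improves on learning sampled agents in full.

\textbf{Limitations and extensions.}
For unanimity without a margin, we have narrowed the gap but not closed it: the answer lies between $\sqrt m$ and about $m$ queries per agent. Theorem~\ref{thm:upper} bounds the total number of queries, and some agents are asked much more often than the average. Its additive term $m^3$ comes from the initial sample, and we do not know the best possible term. We make no claim about running time. In particular, choosing the test directions requires maximizing a convex quadratic function over a convex set, and it is open whether a polynomial-time algorithm can reach the exponent $1/3$.

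\appendix

\section{Standard Tools}

Besides elementary probability inequalities, we use three known results.

\begin{fact}[Pr\'ekopa--Leindler; see \citealp{gardner2002}]\label{fact:pl}
If nonnegative integrable functions on a Euclidean space satisfy $F_1(\bx)F_2(\bx')\le F_3((\bx+\bx')/2)^2$ for all $\bx,\bx'$, then $\int F_1\int F_2\le(\int F_3)^2$.
\end{fact}

\begin{fact}[Gr\"unbaum's inequality for log-concave densities; \citealp{lovasz2007}]\label{fact:grunbaum}
Under a log-concave density, every halfspace that contains the mean has probability at least $1/e$.
\end{fact}

\begin{fact}[\citealp{li2001}; \citealp{vershynin2018}]\label{fact:vc}
Draw $k$ independent points from a distribution on $\R^m$. For a halfspace, let $p$ be its probability and $\widehat p$ the fraction of the points in it. There is an absolute constant $C_0$ such that:
\begin{enumerate}[(a)]
\item if $\rho,\delta\in(0,1/2]$ and $k\ge C_0(m\log(1/\rho)+\log(1/\delta))/\rho$, then with probability at least $1-\delta$ every halfspace has $|p-\widehat p|\le(p+\widehat p+\rho)/3$;
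\item the expected supremum of $|p-\widehat p|$ over all halfspaces is at most $C_0\sqrt{m/k}$.
\end{enumerate}
\end{fact}

\section{Omitted Proofs from Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:init}}

Fact~\ref{fact:vc}(a), with $\rho=1/m$ and $\delta=1/(4m)$, gives $p\le2\widehat p+1/m$ for all halfspaces, which is (G1).

For (G2), condition on all signs of $\omega$ except the one at a largest coordinate of $a_i$ in absolute value. This shows that $|\ip{a_i}{\omega}|\ge\|a_i\|_\infty\ge1/2$ with probability at least $1/2$. When that happens, an agent with $\ip{a_i}{\bz}<\gamma/(2m)$ rejects one of $\bz\pm(\gamma/m)\omega$. So (G2) fails with probability at most $n2^{-CL}\le1/(4m)$. The queried vectors are positive because $z_j\ge\gamma$.

Recovering the sample costs $\tO(m^3)$, and the perturbation queries cost $\tO(n)$. An agent who rejects a perturbation has $\ip{a_i}{\bz}<\gamma$, since $|\ip{a_i}{\omega}|\le m$. No sampled agent lies in this halfspace, so by (G1) at most $n/m$ agents do. Recovering them costs $\tO(n)$. \qed

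\subsection{Properties of the Centers}

\begin{lemma}\label{lem:volume}
As long as the algorithm has not stopped, $\mathrm{vol}(P)\ge\gamma^{m-1}\mathrm{vol}(\Delta)$.
\end{lemma}

\begin{proof}
Let $\bx^*$ give all recovered agents margin $\eta$. Every point of $(1-(m+1)\gamma)\bx^*+\gamma\mathbf 1+\gamma\Delta$ is a lottery with all coordinates at least $\gamma$. It gives every recovered agent margin at least $\eta-2(m+1)\gamma\ge\gamma$, so it lies in $P$.
\end{proof}

Write $Z(P):=\int_Pe^{-m\Phi}$. We have
\[
f'(r)=\frac{\log r}{4\Lambda}-\frac1r,\qquad f''(r)\ge\frac1{4\Lambda r}.
\]
In particular, $\Phi$ is convex, and the density that defines $\bc(P)$ is log-concave.

\begin{lemma}\label{lem:center}
Let $\bz\in P_0$, and let $P'\subseteq P\subseteq P_0$ be polytopes of positive volume.
\begin{enumerate}[(a)]
\item $D(\bc(P),\bc(P'))\le\dfrac{16\Lambda}{m}\log\dfrac{Z(P)}{Z(P')}$.
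\item Every $\bx\in P$ satisfies $\E_b\dfrac{\ip{b}{\bx}}{\ip{b}{\bc(P)}}\le3+\dfrac14\E_br_b(\bx)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Between $r$ and $r'$ we have $f''\ge1/(4\Lambda(r+r'))$, so
\[
f(r)+f(r')-2f\Big(\frac{r+r'}2\Big)\ge\frac{(r-r')^2}{16\Lambda(r+r')}.
\]
Put $\theta:=m/(16\Lambda)$, $\bc:=\bc(P)$, and $\bc':=\bc(P')$. The function $(r-r')^2/(r+r')$ is jointly convex for positive arguments, so $D$ is jointly convex. Let $(\bp,\bp')$ be the gradient of $\theta D$ at $(\bc,\bc')$. For $\bx\in P$ and $\bx'\in P'$, we obtain
\[
m\Phi(\bx)+m\Phi(\bx')-2m\Phi\Big(\frac{\bx+\bx'}2\Big)\ge\theta D(\bx,\bx')\ge\theta D(\bc,\bc')+\ip{\bp}{\bx-\bc}+\ip{\bp'}{\bx'-\bc'}.
\]
The midpoint lies in $P$. Hence Fact~\ref{fact:pl} applies to
\[
F_1(\bx)=e^{-m\Phi(\bx)+\ip{\bp}{\bx-\bc}},\quad
F_2(\bx)=e^{-m\Phi(\bx)+\ip{\bp'}{\bx-\bc'}},\quad
F_3(\bx)=e^{-m\Phi(\bx)-\theta D(\bc,\bc')/2},
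\]
restricted to $P$, $P'$, and $P$, respectively. Since $\bc$ and $\bc'$ are the means, Jensen's inequality gives $\int F_1\ge Z(P)$ and $\int F_2\ge Z(P')$. Therefore $Z(P)Z(P')\le Z(P)^2e^{-\theta D(\bc,\bc')}$, as claimed.

(b) For $t\in[0,1)$, the map $\bp\mapsto\bp+t(\bx-\bp)$ sends $P$ into itself, so
\[
Z(P)\ge(1-t)^{m-1}\int_Pe^{-m\Phi(\bp+t(\bx-\bp))}\,d\bp,
\]
with equality at $t=0$. Let $\bp$ be drawn from the density that defines $\bc(P)$. Differentiating at $t=0$ gives $\E_{\bp}\ip{\nabla\Phi(\bp)}{\bp-\bx}\le(m-1)/m\le1$.

Write $r=r_b(\bp)$ and $s=r_b(\bx)$. Since $\log r\le\Lambda$ and $r\log r\ge-1$,
\[
f'(r)(r-s)=\frac{r\log r}{4\Lambda}-1-\frac{s\log r}{4\Lambda}+\frac sr\ \ge\ \frac sr-2-\frac s4.
\]
Taking expectations gives $\E_b\E_{\bp}[s/r]\le3+\E_b[s]/4$. Finally, $s/r=\ip{b}{\bx}/\ip{b}{\bp}$ is convex in $\bp$, so Jensen's inequality lets us replace $\bp$ by its mean.
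\end{proof}

\subsection{Proof of Proposition~\ref{prop:rounds}}\label{app:rounds}

Every center lies in $P_0$, and so by convexity does every reference lottery. Each completed phase ends with $2\le\|\by\|_1\le3$.

\textbf{Correctness and part (i).}
An agent recovered during the initialization has margin at least $\gamma$ at every center. The output is a convex combination of centers and of the initial $\bz$, which has weight at most $2^{-R}\le\gamma/2$. So this agent's final margin is at least $(1-\gamma/2)\gamma-\gamma/2\ge0$.

Any other agent accepts the initial $\bz$, and we claim that it accepts $\by$ at all times. While it is unrecovered, it accepts every added lottery, by Line~\ref{line:ask}. If it joins $F$, it accepts the new $\by$ by the choice of $\alpha$. Every center computed after its recovery is acceptable to it. This proves the claim, and hence correctness. For an unrecovered agent, $\ip{a_i}{\bz}$ falls by a factor of at most $3$ per phase, so (G2) gives (i).

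\textbf{The reference lottery stays central.}
We show that in every phase
\begin{equation}\label{eq:central}
\E_br_b(\bx)\le12\qquad\text{for all }\bx\in P.
\end{equation}
In the first phase, the optimality condition for $\bz$ gives the bound with $1$ in place of $12$. Suppose that \eqref{eq:central} holds in a phase that adds the lotteries $\bv_k$ with weights $\alpha_k$, and put $W:=\sum_k\alpha_k\ge1$. The next reference lottery is $\bz'=(\bz+\sum_k\alpha_k\bv_k)/(1+W)$, so $\ip{b}{\bz'}\ge\frac12\sum_k(\alpha_k/W)\ip{b}{\bv_k}$. A point $\bx$ that lies in $P$ at the end of the phase lies in all earlier polytopes. By the convexity of $t\mapsto1/t$ and Lemma~\ref{lem:center}(b),
\[
\E_b\frac{\ip{b}{\bx}}{\ip{b}{\bz'}}\le2\sum_k\frac{\alpha_k}W\,\E_b\frac{\ip{b}{\bx}}{\ip{b}{\bv_k}}\le2\Big(3+\frac{12}4\Big)=12.
\]

\textbf{The potential.}
Fix a phase. For $r\in[\gamma,1/\gamma]$ we have $-\Lambda-1\le f(r)\le\Lambda+r/4$. By \eqref{eq:central}, the values of $\Phi$ on $P$ therefore lie in an interval of length $2\Lambda+4\le4\Lambda$. With Lemma~\ref{lem:volume}, this shows that $\log Z(P)$ falls by at most $5m\Lambda$ during the phase, as long as the algorithm has not stopped. Let $\bc_0,\bc_1,\dots$ be any subsequence of the centers computed in the phase. By Lemma~\ref{lem:center}(a),
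\begin{equation}\label{eq:movement}
\sum_tD(\bc_t,\bc_{t+1})\le80\Lambda^2.
\end{equation}

\textbf{Part (ii).}
Say that a round \emph{escapes} if it ends with $D(\bc(P),\bv)>1/T$. By \eqref{eq:movement}, at most $80\Lambda^2T$ rounds escape. If a round does not escape, then at its end every unrecovered agent accepts both $\by$ and $\by+2\alpha\,\bc(P)$. The next round of the phase uses this same center, so its step size is at least $\min\{2\alpha,1/T\}$.

Every step size is at least $\sigma$, because each agent in $F$ has $\ip{a_i}{\by}\ge\sigma$ before the step, by (i), and $\ip{a_i}{\bv}\ge-1$. So a round that directly follows $\lceil\log_2(1/\sigma)\rceil$ rounds of the phase that do not escape has $\alpha=1/T$. A phase has at most $T$ rounds with $\alpha=1/T$. Hence the number of rounds is $\cO(\Lambda^2T\log(1/\sigma))=\tO(T)$.

An agent recovered in Line~\ref{line:cut} accepts $\by$ and rejects $\by+2\alpha\,\bc(P)$, so it rejects $\bc(P)$. Its recovery removes from $P$ a halfspace that contains $\bc(P)$. By Fact~\ref{fact:grunbaum}, this multiplies $Z(P)$ by at most $1-1/e$. So Line~\ref{line:cut} is executed $\cO(m\Lambda)$ times. Each check leads to such an execution or ends a round, so there are $\tO(m)$ checks.

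\textbf{Part (iii).}
We use the dyadic argument of the Rademacher--Menshov inequality. List the centers used in checks as $\bc_0,\dots,\bc_{2^k}$, repeating the last one if necessary. By (ii), we can take $k=\cO(L)$. Put $w_t:=\sqrt{r_b(\bc_t)}$. Since $(\sqrt r-\sqrt{r'})^2\le(r-r')^2/(r+r')$, we have $\E_b(w_s-w_t)^2\le D(\bc_s,\bc_t)$.

Each interval $[0,t]$ is a union of at most $k+1$ nonoverlapping dyadic intervals. By the Cauchy--Schwarz inequality,
\[
\max_t(w_t-w_0)^2\le(k+1)\sum_{\text{dyadic }[s,s']}(w_s-w_{s'})^2.
\]
By \eqref{eq:movement}, the intervals of each of the $k+1$ lengths contribute at most $80\Lambda^2$ to the expectation of the sum. Together with \eqref{eq:central}, this gives
\[
\E_b\max_tr_b(\bc_t)\le24+160(k+1)^2\Lambda^2=\tO(1).
\]
Each $\be_j$ has probability at least $1/(2m)$, and $r_{\be_j}(\bx)=x_j/z_j$. So the number of alternatives in (iii) is $\tO(m/T^2)=\tO(T)$.

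\textbf{Part (iv).}
Let $\bh=2\alpha(\bx-\bv)\in H$, and write $r=r_b(\bx)$ and $s=r_b(\bv)$. Since $\alpha\bv$ has already been added to $\by$, we have $\ip{b}{\by}\ge(1+\alpha s)\ip{b}{\bz}$. As $\alpha\le1/T$,
\[
\frac{|\ip{b}{\bh}|}{\ip{b}{\by}}\le\frac{2\alpha|r-s|}{1+\alpha s}\le\frac{2|r-s|}{T+s}.
\]
Put $A:=\max\{|r-s|,T+s\}$. Then $A\ge T$ and $r+s\le|r-s|+2s\le3A$, so
\[
\min\Big\{1,\frac{\ip{b}{\bh}^2}{\ip{b}{\by}^2}\Big\}\le\frac{4(r-s)^2}{A^2}\le\frac{12}T\cdot\frac{(r-s)^2}{r+s}.
\]
The sample carries half of the distribution of $b$. So the average of the left-hand side over the sample is at most $24D(\bx,\bv)/T\le24/T^2$.

For a vector $a$ with $\ip{a}{\by}>0$,
\[
\min\Big\{1,\frac{\ip{a}{\bh}^2}{\ip{a}{\by}^2}\Big\}=\int_0^1\Big(\mathbf 1\{\ip{a}{\bh-\sqrt t\,\by}>0\}+\mathbf 1\{\ip{a}{-\bh-\sqrt t\,\by}>0\}\Big)\,dt.
\]
This applies to all sampled agents and all unrecovered agents. Using (G1) for both halfspaces and every $t$, the total load is at most $n(48/T^2+2/m)=\cO(n/T^2)$. \qed

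\subsection{Proof of Proposition~\ref{prop:checks}}\label{app:checks}

Fix a good initialization, and hence the exact run. We analyze the procedure below as if it were carried out alongside the exact run, whose course does not depend on the procedure's random choices. If it answers every check of the exact run correctly, then by induction the actual run is the exact run.

There are at most $n(mL)^{\cO(1)}$ randomized tests and estimates below. We make each fail with probability at most $e^{-C'L}$ for a large constant $C'$, which we abbreviate as ``with high probability.'' A union bound then gives total failure probability at most $1/(2m)$. Since $R=\cO(L)$, it is enough to bound the cost of one phase. We write $a$ for the vector of the agent under discussion.

\textbf{Silent agents.}
Put $W^+:=\sum_jz_j\max\{a_j,0\}$ and $W^-:=\sum_jz_j\max\{-a_j,0\}$.

\begin{lemma}\label{lem:silent}
Let $U_1,\dots,U_m$ be independent and uniform on $(0,1]$. An unrecovered agent with $2TW^->\ip{a}{\bz}$ rejects the vector $(z_j/U_j)_{j\in[m]}$ with probability $\Omega(1/(T\log m))$.
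\end{lemma}

\begin{proof}
Since $\ip{a}{\bz}=W^+-W^-$, we have $W^+<3TW^-$. Put $t:=12T(1+\log4m)W^-$. With probability at least $3/4$, we have $1/U_j\le4m$ for all $j$. Also $\E\min\{1/U_j,4m\}=1+\log4m$. By Markov's inequality, $\sum_{j:a_j>0}a_jz_j/U_j<t$ with probability at least $1/2$.

Independently of this last event, some $j$ with $a_j<0$ has $|a_j|z_j/U_j\ge t$ with probability
\[
1-\prod_{j:a_j<0}(1-|a_j|z_j/t)\ge1-e^{-W^-/t}=\Omega(1/(T\log m)).
\]
If both events occur, the agent rejects.
\end{proof}

At the start of the phase, ask every silent agent about $\cO(TL^2)$ independent vectors of this kind. With high probability, each agent who stays silent has $2TW^-\le\ip{a}{\bz}$. In addition, the first time that a check has $\bc(P)_j>T^2z_j$, ask every silent agent about $\be_j$. By Proposition~\ref{prop:rounds}(iii), these two kinds of queries cost $\tO(nT)$.

An agent who is still silent in a check has $a_j\ge0$ whenever $\bc(P)_j>T^2z_j$. Hence
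\[
\ip{a}{\by+2\alpha\,\bc(P)}\ge\ip{a}{\bz}-\frac2T\cdot T^2W^-\ge0.
\]
So it accepts the proposal, and only vocal agents remain to be considered.

\textbf{Measuring a vocal agent.}

\begin{lemma}\label{lem:vocal}
After $\cO(L)$ queries to a vocal agent, one further query decides whether $\ip{a}{\bg}\ge0$, for any given $\bg\in\R^m$.
\end{lemma}

\begin{proof}
If a sum of nonnegative vectors is rejected, then the sum of the first half or of the second half of its terms is rejected. The same holds with ``accepted'' in place of ``rejected.'' Starting from a rejected lottery, $\cO(\log m)$ queries therefore find $j$ with $a_j<0$. The vector $\bz+\sigma\be_j=\sum_lz_l(\be_l+\sigma\be_j)$ is accepted, because $\ip{a}{\bz}\ge\sigma$. So another $\cO(\log m)$ queries find $l$ such that $\be_l+\sigma\be_j$ is accepted, and then $a_l>0$.

Let $\bp^+:=\be_l+\frac{\eps}{2m}\mathbf 1$ and $\bp^-:=\be_j+\frac{\eps}{2m}\mathbf 1$. By the grid convention, $\ip{a}{\bp^+}>0>\ip{a}{\bp^-}$, and both numbers are multiples of $\eps^2/(2m)$ of absolute value at most $2$. The value of $t$ for which $\bp:=t\bp^++(1-t)\bp^-$ satisfies $\ip{a}{\bp}=0$ is thus a fraction with denominator at most $8m/\eps^2$. Distinct fractions of this kind differ by at least $(\eps^2/(8m))^2$, so $\cO(L)$ steps of bisection determine $t$ exactly.

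All coordinates of $\bp$ are positive. For small enough $t'>0$, the vector $\bp+t'\bg$ is therefore a valid query, and it is accepted if and only if $\ip{a}{\bg}\ge0$.
\end{proof}

Applying the lemma to $\bg-t\bz$ and bisecting on $t$, we can \emph{measure} $\ip{a}{\bg}/\ip{a}{\bz}$ to within $\zeta$ using $\cO(\log(2+\|\bg\|_1/(\sigma\zeta)))$ queries.

\textbf{Test directions.}
We keep a list $\bg_1,\bg_2,\dots$ of directions, shared by all agents and empty at the start of the phase. Put $\xi:=\sigma/(16m)$ and $M:=\xi^2I+\sum_l\bg_l\bg_l^{\top}$. In each round, after Line~\ref{line:step}, we repeatedly append a revision $\bh\in H$ with $\bh^{\top}M^{-1}\bh>1$, chosen by a fixed rule, until none is left. The directions appended in one round form a \emph{batch}. This needs no queries.

Each new direction at least doubles $\det M$ and has $\ell_1$-norm at most $4$. A list of length $k$ therefore satisfies $2^k\le(1+16k/\xi^2)^m$. So the length never exceeds a known bound $q=\cO(m\log(m/\xi))=\tO(m)$.

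Once the batch is complete, every $\bh\in H$ can be written as
\begin{equation}\label{eq:span}
\bh=\sum_l\lambda_l\bg_l+\bh_0,\qquad\text{with }\|\lambda\|_2\le1\text{ and }\|\bh_0\|_2\le\xi.
\end{equation}
Indeed, take $\lambda_l:=\bg_l^{\top}M^{-1}\bh$ and $\bh_0:=\xi^2M^{-1}\bh$. Then $\|\lambda\|_2^2+\|\bh_0\|_2^2/\xi^2=\bh^{\top}M^{-1}\bh\le1$.

\textbf{Sketching a batch.}
Before answering a check, we sketch, for each vocal agent, every batch of the phase that has not yet been sketched for it. Fix an agent and a batch. Let $\by'$ be the value of $\by$ after Line~\ref{line:step} in the round of that batch, and put $S':=\ip{a}{\by'}$. Let $\varphi_l:=\ip{a}{\bg_l}$, and let $\ell$ be the sum of the loads $\min\{1,(\varphi_l/S')^2\}$ over the batch. For a set $J$ of indices, write $\varphi_J$ for the restriction of $\varphi$ to $J$, and put $Y_J:=\sum_{l\in J}\omega_l\varphi_l$ with independent uniform signs $\omega_l$.

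By Lemma~\ref{lem:vocal}, applied to $\by'/200\pm\sum_{l\in J}\omega_l\bg_l$, two queries decide whether $|Y_J|>S'/200$. If $\|\varphi_J\|_2\le S'/1000$, this event has probability at most $1/25$ by Chebyshev's inequality. If $\|\varphi_J\|_2\ge S'/100$, it has probability at least $1/12$ by the Paley--Zygmund inequality, since $\E Y_J^4\le3\|\varphi_J\|_2^4$. So $\cO(L)$ trials label $J$ as \emph{light} or \emph{heavy} in such a way that, with high probability,
\[
J\text{ light}\ \Rightarrow\ \|\varphi_J\|_2\le S'/100,\qquad
J\text{ heavy}\ \Rightarrow\ \|\varphi_J\|_2\ge S'/1000.
\]

Start with the whole batch, and recursively split every heavy set with more than one element into halves. This partitions the batch into \emph{blocks}, each of which is light or a singleton. A heavy set carries load at least $10^{-6}$, and the sets at one depth of the recursion are disjoint. Hence at most $1+\cO(\ell\log q)$ sets are examined. For every block $J$, draw $\cO(L)$ fresh sign vectors, and for each of them measure $Y_J/\ip{a}{\bz}$ to within $1/(16q)$. These measurements are the sketch.

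This costs $\tO(1+\ell)$ queries. An agent who is unrecovered now was also unrecovered in the round of the batch. So Proposition~\ref{prop:rounds}(ii) and (iv) bound the total over all agents and batches by $\tO(nT+qn/T^2)=\tO(nT)$.

\textbf{Answering a check.}
Put $\bh:=2\alpha(\bc(P)-\bv)\in H$, and decompose it as in \eqref{eq:span}. Fix a vocal agent and put $S:=\ip{a}{\by}$. By Proposition~\ref{prop:rounds}(i), we have $S\ge S'\ge\ip{a}{\bz}\ge\sigma$ for every batch so far. Using one of the stored sign vectors for each block, consider
\[
\sum_{\text{blocks }J}Y_J\sum_{l\in J}\omega_l\lambda_l
=\sum_l\lambda_l\varphi_l+\sum_{\text{blocks }J}\ \sum_{l\ne l'\in J}\omega_l\omega_{l'}\varphi_l\lambda_{l'}.
\]
The coefficients $\lambda$ depend only on the exact run, so they are independent of the signs. The last sum has mean zero, and singletons contribute nothing to it. Its variance is at most
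\[
\sum_{\text{light }J}2\|\varphi_J\|_2^2\|\lambda_J\|_2^2\le2(S/100)^2.
\]
Hence its absolute value exceeds $S/16$ with probability less than $1/10$.

We can compute the left-hand side in units of $\ip{a}{\bz}$, with a measurement error of at most $\ip{a}{\bz}\|\lambda\|_1/(16q)\le S/16$. The remainder in \eqref{eq:span} satisfies $|\ip{a}{\bh_0}|\le\sqrt m\,\xi\le S/16$. Once per round, we also measure $\ip{a}{\by/2}/\ip{a}{\bz}$ to within $1/16$, at a total cost of $\tO(nT)$. Taking the median over the $\cO(L)$ independent choices of signs, we obtain with high probability an estimate of $\ip{a}{\by/2+\bh}$ whose error is at most $S/4$. Call the agent a \emph{suspect} if this estimate is negative.

An agent who rejects $\by+2\alpha\,\bc(P)=\by+2\alpha\bv+\bh$ has $\ip{a}{\bh}<-S$, because it accepts $\bv$. It is therefore a suspect. So we answer the check correctly by asking all suspects about the proposal.

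Conversely, a suspect has $\ip{a}{\bh}<-S/4$, so the load of $\bh$ on it is at least $1/16$. By Proposition~\ref{prop:rounds}(iv), a check has $\cO(n/T^2)$ suspects. Over the $\tO(m)$ checks of the phase, asking them costs $\tO(nm/T^2)=\tO(nT)$. \qed

\section{Omitted Proofs from Section~\ref{sec:lower}}\label{app:lower}

\subsection{Following a Hidden Cycle}

Both proofs use the following random profile. Let $w\le m$, $K\ge100$, and $B\ge4$ be integers with $KB\le w$ and $n\ge100w^2$. Call the first $w$ alternatives \emph{nodes}. Let $\pi$ be a uniformly random cyclic permutation of the nodes, and put $j_k:=\pi^k(1)$.

The first $n':=\lceil n/2\rceil$ agents are \emph{hidden}. The others are \emph{public}: they are fixed and known to the algorithm. Each node $j$ chooses a hidden agent as its \emph{host}, and each hidden agent $i$ chooses a node $d(i)$. All these choices are uniform and independent. The host of $j$ has a \emph{pointer requirement}, which depends only on $j$ and $\pi(j)$ and is met by every lottery with $x_j\le1/B$. An agent who hosts several nodes uses the smallest one. A hidden agent $i$ who hosts no node is a \emph{decoy}, and accepts $\bx$ if and only if $x_{d(i)}\le1/2$.

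\begin{lemma}\label{lem:cycle}
A deterministic algorithm that makes at most $Q\le nK/2000$ queries returns a lottery with $x_{j_k}>1/(2B)$ for all $0\le k\le K$ with probability at most $1/4$.
\end{lemma}

\begin{proof}
We pass to a game in which the algorithm learns more. A query $\bx$ to a hidden agent $i$ \emph{probes} every node $j$ with $x_j>1/B$. If $x_{d(i)}>1/2$, the query \emph{exposes} $i$ and probes all nodes. The algorithm is told whether it exposed $i$, and which of the probed nodes are hosted by $i$. These nodes become \emph{open}, and their successors under $\pi$ are revealed. Nodes that are not open are \emph{closed}. We count a probe only if the node is closed and has not been probed at the same agent before.

If the hosts are distinct, this information determines the answer to the query. The hosts fail to be distinct with probability at most $w^2/(2n')\le0.01$. It therefore suffices to show that every strategy in the game succeeds with probability at most $0.24$.

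\emph{Few probes are made.} A query tests at most one value of $d(i)$. So each of the first $w/2$ queries to an unexposed agent exposes it with conditional probability at most $2/w$. At most $2Q/w$ agents receive more than $w/2$ queries. Hence at most $4Q/w$ agents are exposed in expectation, and the expected number of probes is at most $Q(B+4)\le2QB$.

A probe of a node with $t$ earlier failed probes opens it with conditional probability $1/(n'-t)$. So we can equivalently draw independent uniform numbers $t_j\in[n']$, independent of $\pi$ and $d$, and open node $j$ at its $t_j$-th probe.

\emph{Most nodes stay closed.} By Hoeffding's inequality, with probability at least $0.99$ at most $w/3$ nodes have $t_j\le n'/4$. In that case, opening $w/2$ nodes takes at least $n'w/24$ probes. Since $2QB\le n'w/500$, Markov's inequality shows that $w/2$ nodes are ever open with probability at most $0.01+0.048$. From now on, we end the game if this happens.

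\emph{Some early node of the cycle stays closed.} The revealed arcs $j\to\pi(j)$ split the nodes into more than $w/2$ directed paths. Each path ends in its only closed node. Given the history, the cyclic order of these paths is uniform. Call the end of the path through node $1$ the \emph{front}. Any other closed node belongs to $J:=\{j_0,\dots,j_{K-1}\}$ only if its path is among the $K$ paths that follow the front. This has conditional probability at most $4K/w$.

A query makes at most one probe at the current front, and given the history, its set of probed nodes is independent of $\pi$. So the expected number of probes at nodes of $J$ is at most $Q+2QB\cdot4K/w\le9Q$. By Hoeffding's inequality, $\sum_{j\in J}t_j\ge n'K/4$ with probability at least $0.99$. Since $Q\le n'K/1000$, all of $J$ is opened with probability at most $0.01+0.036$.

\emph{The output misses the next node.} In the remaining case, the final front is $j_k$ for some $k<K$. Given the history, $j_{k+1}$ is uniform among at least $w/4$ nodes. Fewer than $2B$ coordinates of the output exceed $1/(2B)$, so it succeeds with conditional probability at most $8B/w\le8/K\le0.08$.

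In total, the success probability in the game is at most $0.058+0.046+0.08<0.24$.
\end{proof}

Suppose that, on every profile in the support, a correct output must have the property in Lemma~\ref{lem:cycle}. Consider a randomized algorithm with success probability $2/3$ and at most $nK/20000$ expected queries on each of these profiles. If we cut it off after $nK/2000$ queries, it still succeeds with probability at least $2/3-1/10$. Fixing its random choices then contradicts the lemma. So $\Omega(nK)$ queries are needed.

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $w:=m$, $K:=\lfloor(m/8)^{1/3}\rfloor$, and $B:=8K^2$. The pointer requirement of $j$ is $x_{\pi(j)}\ge x_j-1/B$. Its normalized utilities are $1$ on $\pi(j)$, $0$ on $j$, and $1/2$ elsewhere, and its threshold is $1/2-1/(2B)$. Every public agent requires $x_1\ge(K+1)/B$. All agents lie on the grid with $\eps:=1/(2B)$.

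Put probability $\max\{0,2K+3-k\}/(2B)$ on $j_k$ for each $0\le k<m$. These probabilities sum to at most $1/4$. Spread the rest uniformly over all alternatives. The resulting lottery satisfies all pointer and public inequalities with slack at least $1/(2B)$, and has no coordinate above $1/4$. So it gives every agent margin at least $\eta:=1/(4B)$, and a correct algorithm must return a lottery.

When the hosts are distinct, a unanimously acceptable lottery has $x_{j_k}\ge(K+1-k)/B\ge1/B$ for all $k\le K$. The hosts fail to be distinct with probability at most $0.01$, and $2/3-1/10-0.01>1/4$. So the argument after Lemma~\ref{lem:cycle} still applies, and gives the bound $\Omega(nK)=\Omega(nm^{1/3})$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Take $w:=\lfloor m/2\rfloor$, $K:=\lfloor\sqrt w/2\rfloor$, and $B:=4K$. The pointer requirement of $j$ is $x_{\pi(j)}\ge2x_j-1/B$. Its normalized utilities are $1$ on $\pi(j)$, $0$ on $j$, and $2/3$ elsewhere, and its threshold is $(2-1/B)/3$. Let $y_0,\dots,y_{K+2}$ denote the probabilities of $K+3$ alternatives that are not nodes. The public agents, repeated as needed, require
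\[
y_0\le1/B,\qquad y_{k+1}\le y_k/2\quad(0\le k\le K+1),\qquad x_1+y_{K+2}\ge1/B.
\]
All agents lie on the grid with $\eps:=1/(6B)$.

Set $y_k:=2^{-k}/B$ and $x_{j_k}:=(1-2^{k-K-2})/B$ for $0\le k\le K+2$. These probabilities sum to at most $(K+4)/B\le1/2$. Put the rest on one further alternative that is not a node. Every agent accepts this lottery.

Conversely, suppose that the hosts are distinct and that everyone accepts $\bx$. The public agents force $1/B-x_1\le2^{-K-2}/B$, and the pointer requirements give $1/B-x_{j_{k+1}}\le2(1/B-x_{j_k})$. Hence $x_{j_k}\ge3/(4B)$ for all $k\le K$. As in the previous proof, Lemma~\ref{lem:cycle} gives the bound $\Omega(nK)=\Omega(n\sqrt m)$. \qed

\section{Proof of Theorem~\ref{thm:minviol}}\label{app:minviol}

We describe a random profile and bound the expected gap of every deterministic algorithm on it. The theorem then follows by averaging.

\textbf{The profile.}
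Let $d$ be the largest odd integer with $2d\le m$, so that $d\ge m/5$. An agent of \emph{type} $\omega\in\{-1,1\}^d$ has utility $(1+\omega_j)/2$ for alternative $j$ and $(1-\omega_j)/2$ for alternative $d+j$, for each $j\in[d]$. It has utility $1/2$ for all other alternatives, and its threshold is $1/2+1/(4d)$. This lies on the grid with $\eps=1/(4d)$. The set of types that accept $\bx$ is
\[
A(\bx):=\Big\{\omega:\ \sum_{j\in[d]}\omega_j(x_j-x_{d+j})\ge\frac1{2d}\Big\}.
\]
Put $\beta:=\min\{1/64,\,d/(32\sqrt Q)\}$ and $\theta:=\beta/\sqrt d$. Draw $\mu$ uniformly from $[-\theta,\theta]^d$. Then draw the $n$ types independently from the product distribution $p_\mu$ on $\{-1,1\}^d$ with mean $\mu$.

\textbf{Acceptance probabilities.}
Let $\chi(\bx):=\E_{\omega\sim p_0}[\omega\,\mathbf 1\{\omega\in A(\bx)\}]$. By Bessel's inequality, $\|\chi(\bx)\|_2\le1$. The density of $p_\mu$ with respect to the uniform distribution $p_0$ is $\prod_j(1+\mu_j\omega_j)$. Its terms of degree at least $2$ have squared $L^2(p_0)$-norm at most $e^{\beta^2}-1-\beta^2\le\beta^4$. By the Cauchy--Schwarz inequality,
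\begin{equation}\label{eq:linear}
\big|\,p_\mu(A(\bx))-p_0(A(\bx))-\ip{\mu}{\chi(\bx)}\,\big|\le\beta^2.
\end{equation}
The set $A(\bx)$ never contains both $\omega$ and $-\omega$, so $p_0(A(\bx))\le1/2$.

\textbf{The optimum.}
For each $j\in[d]$, let $\bx^*$ put probability $1/d$ on alternative $j$ if $\mu_j>0$, and on $d+j$ otherwise. Since $d$ is odd, $A(\bx^*)=\{\omega:\sum_j\mathrm{sign}(\mu_j)\omega_j>0\}$. Every type in this set has margin at least $1/(4d)$, and $p_0(A(\bx^*))=1/2$. By symmetry,
\[
\mathrm{sign}(\mu_j)\,\chi_j(\bx^*)=\frac{\E_{p_0}|\omega_1+\dots+\omega_d|}{2d}\ge\frac1{4\sqrt d}.
\]
Here we used H\"older's inequality and the fact that the sum has second moment $d$ and fourth moment at most $3d^2$. Since $\E\|\mu\|_1=d\theta/2$, inequality \eqref{eq:linear} gives
\begin{equation}\label{eq:opt}
\E[1-\OPT/n]\ge1/2+\beta/8-\beta^2.
\end{equation}

\textbf{The algorithm.}
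A deterministic algorithm is a binary decision tree of depth at most $Q$. Each query concerns one agent, so the profiles that reach a given leaf form a product $V_1\times\dots\times V_n$ of sets of types. The probability of that leaf is $G(\mu):=\prod_ip_\mu(V_i)$. In what follows, the sets $V_i$ and the function $G$ belong to the random leaf that is reached.

Fix $\mu$ and put $\psi_i:=\nabla_\mu\log p_\mu(V_i)$. The $j$-th coordinate of $\psi_i$ is $\E_{p_\mu}[\omega_j-\mu_j\mid\omega\in V_i]/(1-\mu_j^2)$. Let $\lambda:=\E_{p_\mu}[\omega-\mu\mid\omega\in V_i]$. Jensen's inequality and Hoeffding's lemma give
\[
p_\mu(V_i)\,e^{\|\lambda\|_2^2}\le\E_{p_\mu}e^{\ip{\lambda}{\omega-\mu}}\le e^{\|\lambda\|_2^2/2}.
\]
Since $|\mu_j|\le1/64$, it follows that $\|\psi_i\|_2^2\le3\log(1/p_\mu(V_i))$.

The probabilities of the leaves sum to $1$ even if each agent is given its own parameter $\mu$. Differentiating this identity with respect to the $j$-th parameters of two different agents $i$ and $i'$, and summing over $j$, shows that $\E\ip{\psi_i}{\psi_{i'}}=0$. Therefore
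\[
\E\|\nabla\log G(\mu)\|_2^2=\sum_i\E\|\psi_i\|_2^2\le3\,\E\log(1/G(\mu))\le3Q,
\]
because the last expectation is the entropy of a distribution on at most $2^Q$ leaves.

For $t$ uniform on $[-\theta,\theta]$ and a smooth function $g$, integration by parts gives $\E[t\,g(t)]=\E[\tfrac12(\theta^2-t^2)g'(t)]$. Apply this to each coordinate of $\mu$ and to the probability of each leaf. Since the output $\widehat\bx$ is determined by the leaf,
\[
\E\ip{\mu}{\chi(\widehat\bx)}=\E\sum_j\frac{\theta^2-\mu_j^2}2\,\chi_j(\widehat\bx)\,\partial_j\log G(\mu)\le\frac{\theta^2}2\sqrt{3Q}\le\frac{\beta^2\sqrt Q}d\le\frac\beta{32}.
\]
By \eqref{eq:linear} and Fact~\ref{fact:vc}(b),
\[
\E[1-\viol(\widehat\bx)/n]\le1/2+\beta/32+\beta^2+C_0\sqrt{m/n}.
\]

Subtracting this from \eqref{eq:opt} and using $2\beta^2\le\beta/32$, we find that the expected gap is at least $n(\beta/16-C_0\sqrt{m/n})$. If $n\ge Cm$ and $Q\le cnm$, with $C$ large enough and $c$ small enough, then $C_0\sqrt{m/n}\le\beta/32$. The expected gap is then at least $\beta n/32=\Omega(n\min\{1,m/\sqrt Q\})$. \qed

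\end{document}
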